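# On the Adversarial Alignment Bound for Deep Linear Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2025) explain forgetting in deep networks by an alignment between the new-task gradient and the sharp directions of the old-task loss. Their main theorem bounds this alignment from below, for deep linear networks, by an inverse effective rank. We give a short, elementary proof. Stationarity under weight decay makes the layers and the target diagonal in common coordinates. One sign flip then removes all cross terms from the expected curvature, which leaves an exact scalar formula for the alignment. The main theorem and its tighter companion both follow by the Cauchy–Schwarz inequality, with fewer assumptions and slightly better constants.

---

A network that learns a second task often loses the first. In linear regression, this loss has been related to the geometry of the two datasets (Evron et al., 2022), including the case where one is a random rotation of the other (Goldfarb and Hand, 2023). Peng et al. (2025) show that depth adds another mechanism. In a deep linear network with low-rank weights, even the gradient of a randomly rotated task points along directions of high old-task curvature.

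Their proof, the only one we know of, goes through seventeen auxiliary results. It expands the Hessian and the gradient in general weight matrices and carries the interpolation error as an arbitrary matrix of small norm. Controlling that matrix takes nullspace arguments, Haar averages of matrix products, von Neumann's trace inequality and nuclear-norm duality.

We avoid these estimates through two observations. (1) The stationarity equation that balances the layers also makes the interpolation error *diagonal*. (2) A diagonal error enters the curvature only through products of transposed entries of the new-task residual, and these have mean zero off the diagonal. The error term can therefore be computed exactly.

The tools have precedents. Diagonal coordinates for deep linear networks go back to Saxe et al. (2014). Arora et al. (2018) matched the singular vectors of balanced layers and found the numbers $k_{ab}$ used below. Chen et al. (2025) described all critical points under weight decay, and our Lemma 2 is essentially a special case of their Theorem 2.1. Splitting the Hessian into a Gauss–Newton part and a residual part is standard (Singh et al., 2021), and Deng et al. (2026) and Ladewig et al. (2026) compute Hessian spectra in related settings. Our contribution is the exact evaluation of the alignment and the short proof that results. Everything we use is proved in Appendix A.

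## 1 Results

### 1.1 Preliminary

The network has $L\ge1$ layers $W_1,\dots,W_L\in\mathbb R^{d\times d}$, collected in a vector $\theta$ with $\dim\theta=Ld^2$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$, and $W=W_{L:1}$. The old task $(t=1)$ and the new task $(t=2)$ have losses
$$\mathcal L_t(\theta)=\tfrac12\|WX_t-Y_t\|_F^2 .$$
At the weights learned on the old task, let $H=\nabla^2\mathcal L_1(\theta)$ and $g=\nabla\mathcal L_2(\theta)$. Following Peng et al., define the alignment and the effective rank by
$$\alpha=\dim\theta\cdot\frac{\mathbb E[g^\top Hg]}{\operatorname{tr}H\cdot\mathbb E\|g\|^2},\qquad \operatorname{erank}(M)=\frac{(\operatorname{tr}M)^2}{\operatorname{tr}(M^2)} .$$
The expectation is over the new task. Rescaling the losses does not change $\alpha$. We write $\Sigma_W$ for the diagonal matrix of singular values of $W$, and we use $0^0=1$ throughout.

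### 1.2 Lower Bound on Adversarial Alignment

Let the old inputs be whitened, let the new inputs be a random rotation of them, and let $\theta$ be stationary under weight decay with relative interpolation error $\rho$. Section 3.1 states these assumptions precisely. Theorem 1 gives
$$\alpha\ \ge\ \frac{1-\rho}{1+(1+\rho)^2}\cdot\frac{\dim\theta}{d\cdot\operatorname{erank}\big(\Sigma_W^{2(1-1/L)}\big)} . \tag{1}$$
Theorem 1 of Peng et al. is (1) with the smaller numerator $1-\rho-\rho(1+\rho)^2/d$. Our Theorem 2 likewise implies their tighter Theorem 2.

### 1.3 How Diagonal Coordinates Shorten the Proof

In suitable coordinates, each entry $(a,b)$ of $W$ has a gain $k_{ab}$, which is the squared norm of its gradient in $\theta$. The same entry of the new-task residual has a mean square $m_{ab}$. Lemma 3 shows that
$$\operatorname{tr}H=\sum k_{ab},\qquad \mathbb E\|g\|^2=\sum k_{ab}m_{ab},\qquad \mathbb E[g^\top Hg]\ge(1-\rho)\sum k_{ab}^2m_{ab}.$$
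All three sums are combinations of power sums of the singular values. A single monotonicity property of power sums turns their ratio into effective ranks.

## 2 Discussion

The bound rests on a diagonal normal form, three second-order facts about a random orthogonal matrix, and the Cauchy–Schwarz inequality. Since Lemma 3 is an identity, it also measures what the bounds lose. For a flat spectrum and exact interpolation, the tighter bound is within a factor $1+L^{-2}$ of the true value (Remark 2).

The scope is limited in two ways. (1) Like the original theorems, ours concern linear networks and the first new-task step. (2) We use whitening to diagonalize the target, so we do not treat the supplementary extension to unwhitened inputs in Peng et al. (their Theorem 3).

## 3 Methods

### 3.1 Assumptions of the Theorems

**Assumption 1 (Whitening).** $X_1X_1^\top=I$. The target $\Phi:=Y_1X_1^\top=Y_1X_1^\dagger$ is nonzero.

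**Assumption 2 (Random rotation).** $X_2=UX_1$ and $Y_2=Y_1$, where $U$ is Haar distributed on $O(d)$.

**Assumption 3 (Stationarity).** For some $\lambda>0$, $\theta$ is a critical point of $\mathcal L_1+\frac\lambda2\|\theta\|^2$.

**Assumption 4 (Interpolation).** The column space of $W$ contains that of $\Phi$, and $\rho:=\|W^\dagger\Phi-\Phi^\dagger\Phi\|_2<1$.

### 3.2 Relation to the Original Assumptions

These four conditions follow from Assumptions 2, 3, 6 and 5 of Peng et al., respectively, with the same $\rho$. Excluding $\Phi=0$ loses nothing, since in that case stationarity gives $\theta=0$ and $g=0$, and $\alpha$ is undefined. We do not need local minimality, the restriction $\rho\ll1/3$, or their parameter $\tau\ge0$ for excess rank.

We also omit their Assumption 4, which asks that $\theta$ locally minimize the *unregularized* loss. Taken literally, it combines with stationarity to force $\lambda\theta=0$. Without it the hypotheses are satisfiable: let every $W_i$ be the same nonzero orthogonal projection $P$, and let $\Phi=(1+\lambda)P$ with $0<\lambda<1$.

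## References

- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018. arXiv:1802.06509.
- P. Chen, R. Jiang and P. Wang. A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344, 2025.
- S. Deng, B. Liao, Z. Ouyang, T. Pang and Y. Yang. Depth, not data: An analysis of Hessian spectral bifurcation. arXiv:2602.00545, 2026.
- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022. arXiv:2205.09588.
- D. Goldfarb and P. Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. AISTATS, 2023. arXiv:2207.06475.
- B. Ladewig, I. T. Ersoy and K. Wiesner. Cascading through the hierarchy: Regularizer-induced feature detection as phase transitions in deep linear neural networks. arXiv:2608.06597, 2026.
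- Z. Peng, J. Zhang, J. Guo, L. Qi, Y. Gao and Y. Shi. On the implicit adversariality of catastrophic forgetting in deep continual learning. arXiv:2510.09181, 2025.
- A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- S. P. Singh, G. Bachmann and T. Hofmann. Analytic insights into structure and rank of neural network Hessian maps. NeurIPS, 2021. arXiv:2106.16225.

## Appendix A: Proofs of the Alignment Bounds

### A.1 A Technical Lemma

Let $S=\operatorname{diag}(s_1,\dots,s_d)\ne0$ with all $s_a\ge0$. For integers $x,y\ge0$, put
$$p_x=\sum_a s_a^{2x},\qquad q(x,y)=\frac{p_x\,p_y}{p_{x+y}},\qquad e_x=q(x,x)=\operatorname{erank}(S^{2x}).$$
The following comparison also appears in Peng et al. (Lemma 6). It is a consequence of the classical log-convexity of moments.

**Lemma 1.** $e_{\max(x,y)}\le q(x,y)\le e_{\min(x,y)}\le d$.

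*Proof.* By Cauchy–Schwarz, $p_{x+1}^2\le p_xp_{x+2}$, so $p_{x+1}/p_x$ is nondecreasing. Hence
$$\frac{q(x+1,y)}{q(x,y)}=\frac{p_{x+1}/p_x}{p_{x+y+1}/p_{x+y}}\le1 .$$
By symmetry, $q$ is nonincreasing in both arguments. Finally, $q(0,0)=d$. ∎

### A.2 Diagonal Form of the Old-Task Solution

By Assumptions 1 and 2, up to additive constants,
$$\mathcal L_1=\tfrac12\|W-\Phi\|_F^2,\qquad \mathcal L_2=\tfrac12\|W-\Phi U^\top\|_F^2 .$$
For orthogonal $Q_0,\dots,Q_L$, consider the change of coordinates
$$W_i\mapsto Q_i^\top W_iQ_{i-1},\qquad \Phi\mapsto Q_L^\top\Phi Q_0,\qquad U\mapsto Q_0^\top UQ_0 .$$
It is an isometry of parameter space that preserves both losses and the law of $U$. It therefore preserves $\alpha$, $\rho$, $\Sigma_W$ and the assumptions.

**Lemma 2.** Under Assumptions 1–4, the coordinates can be chosen so that
$$W_1=\dots=W_L=S=\operatorname{diag}(s_a)\neq0,\qquad \Phi=\operatorname{diag}\big((1+\delta_a)s_a^L\big),$$
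with $s_a\ge0$ and $0\le\delta_a\le\rho$.

*Proof.* Stationarity in the $i$-th layer reads
$$\lambda W_i=W_{L:i+1}^\top(\Phi-W)W_{i-1:1}^\top . \tag{2}$$
Thus $\lambda W_iW_i^\top$ and $\lambda W_{i+1}^\top W_{i+1}$ both equal $W_{L:i+1}^\top(\Phi-W)W_{i:1}^\top$. This gives the balancedness $W_{i+1}^\top W_{i+1}=W_iW_i^\top$.

Take a singular value decomposition $W_1=Q_1SQ_0^\top$. If $W_i=Q_iSQ_{i-1}^\top$, balancedness says that the columns of $W_{i+1}Q_i$ are orthogonal with lengths $s_a$. Hence $W_{i+1}Q_i=Q_{i+1}S$ for some orthogonal $Q_{i+1}$. In the resulting coordinates every layer equals $S$.

Now (2) with $i=1$ becomes $S^{L-1}(\Phi-S^L)=\lambda S$. If $s_a>0$, row $a$ of $\Phi$ is therefore $1+\delta_a$ times row $a$ of $S^L$, where $\delta_a=\lambda s_a^{2-2L}>0$. If $s_a=0$, row $a$ of $\Phi$ vanishes by the column-space assumption, and we set $\delta_a=0$. It follows that $W^\dagger\Phi-\Phi^\dagger\Phi=\operatorname{diag}(\delta_a)$, so $\delta_a\le\rho$. Also $S\ne0$ because $\Phi\neq0$. ∎

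### A.3 Reducing the Alignment to Scalar Sums

We work in these coordinates from now on. Define
$$k_{ab}=\sum_{i=1}^L s_a^{2(L-i)}s_b^{2(i-1)},\qquad m_{ab}=s_a^{2L}\Big(\mathbf 1_{a=b}+\frac{(1+\delta_a)^2}{d}\Big).$$

**Lemma 3.** We have
$$\operatorname{tr}H=\sum_{a,b}k_{ab},\qquad \mathbb E\|g\|^2=\sum_{a,b}k_{ab}m_{ab},$$
$$\mathbb E[g^\top Hg]=\sum_{a,b}k_{ab}^2m_{ab}-\Big(1-\frac1L\Big)\sum_a\delta_ak_{aa}^2m_{aa}.$$

*Proof.* **Trace.** The product $W$ is affine in each single parameter, so each diagonal entry of $H$ is the squared norm of a partial derivative of $W$. For entry $(a,b)$ of $W_i$, this squared norm is $s_a^{2(L-i)}s_b^{2(i-1)}$. Sum over $i,a,b$.

**Gradient.** The new-task residual $R=S^L-\Phi U^\top$ has entries
$$R_{ab}=s_a^L\big(\mathbf 1_{a=b}-(1+\delta_a)U_{ba}\big).$$
The law of $U$ is invariant under negating a row, so $\mathbb E[U_{ab}]=0$, and $\mathbb E[U_{ab}U_{ba}]=0$ for $a\ne b$. Each row is a unit vector with exchangeable entries, so $\mathbb E[U_{ab}^2]=1/d$. Therefore
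$$\mathbb E[R_{ab}^2]=m_{ab},\qquad \mathbb E[R_{ab}R_{ba}]=0\quad(a\ne b). \tag{3}$$
The $i$-th layer of $g$ is $G_i=S^{L-i}RS^{i-1}$. Hence $\|g\|^2=\sum_{a,b}k_{ab}R_{ab}^2$, and (3) gives the second formula.

**Curvature.** Expand $(S+tG_L)\cdots(S+tG_1)=S^L+tD_1+t^2D_2+O(t^3)$, where
$$D_1=\sum_iS^{L-i}G_iS^{i-1},\qquad D_2=\sum_{i<j}S^{L-j}G_jS^{j-i-1}G_iS^{i-1}.$$
Note that $(D_1)_{ab}=k_{ab}R_{ab}$. Differentiating $\mathcal L_1(\theta+tg)$ twice at $t=0$, and using that $\Phi-S^L$ is diagonal, we get
$$g^\top Hg=\|D_1\|_F^2-2\langle\Phi-S^L,D_2\rangle=\sum_{a,b}k_{ab}^2R_{ab}^2-2\sum_a\delta_as_a^L(D_2)_{aa}.$$
Here
$$(D_2)_{aa}=\sum_{i<j}\sum_b s_a^{2(L-j)+2(i-1)}\,s_b^{L+2(j-i)-2}\,R_{ab}R_{ba}.$$
By (3), only $b=a$ survives in expectation, and then the exponents add up to $3L-4$ for each of the $\binom L2$ pairs $i<j$. Since $k_{aa}=Ls_a^{2L-2}$,
$$2s_a^L\,\mathbb E[(D_2)_{aa}]=L(L-1)s_a^{4L-4}m_{aa}=\Big(1-\frac1L\Big)k_{aa}^2m_{aa}.$$
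This proves the third formula. ∎

### A.4 Lower Bounds on the Alignment

**Theorem 1.** Under Assumptions 1–4, inequality (1) holds.

*Proof.* In Lemma 3, substitute the definitions of $k_{ab}$ and $m_{ab}$ and use $0\le\delta_a\le\rho$. In particular, the subtracted term is at most $\rho\sum_{a,b}k_{ab}^2m_{ab}$. With $i,j$ ranging over $1,\dots,L$, we obtain
$$
\begin{aligned}
\operatorname{tr}H&=\sum_i p_{L-i}\,p_{i-1}&&=Lp_{L-1}\,A,\\
\mathbb E\|g\|^2&\le Lp_{2L-1}+\frac{(1+\rho)^2}{d}\sum_i p_{2L-i}\,p_{i-1}&&=Lp_{2L-1}\Big(1+(1+\rho)^2\frac Bd\Big),\\
\frac{\mathbb E[g^\top Hg]}{1-\rho}&\ge L^2p_{3L-2}+\frac1d\sum_{i,j}p_{3L-i-j}\,p_{i+j-2}&&=L^2p_{3L-2}\Big(1+\frac Cd\Big),
\end{aligned}
$$
where
$$A=\frac1L\sum_iq(L-i,i-1),\qquad B=\frac1L\sum_iq(2L-i,i-1),\qquad C=\frac1{L^2}\sum_{i,j}q(3L-i-j,\,i+j-2).$$
By Lemma 1, $p_{L-1}p_{2L-1}/p_{3L-2}=q(L-1,2L-1)\le e_{L-1}$. Hence
$$\alpha\ \ge\ \frac{(1-\rho)\,(1+C/d)}{A\,\big(1+(1+\rho)^2B/d\big)}\cdot\frac{\dim\theta}{e_{L-1}} . \tag{4}$$
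Now $C\ge0$, and $A,B\le d$ by Lemma 1. Since $W=S^L$, we also have $e_{L-1}=\operatorname{erank}\big(\Sigma_W^{2(1-1/L)}\big)$. This gives (1). ∎

**Theorem 2.** Under Assumptions 1–4, with $e_x=\operatorname{erank}\big(\Sigma_W^{2x/L}\big)$,
$$\alpha\ \ge\ \frac{(1-\rho)\Big(1+\frac1{L^2d}\sum_{i,j}e_{\max(i+j-2,\;3L-i-j)}\Big)}{\Big(\frac1L\sum_ie_{\min(i-1,\;L-i)}\Big)\Big(1+\frac{(1+\rho)^2}{Ld}\sum_ie_{\min(i-1,\;2L-i)}\Big)}\cdot\frac{\dim\theta}{e_{L-1}} .$$

*Proof.* In (4), apply the upper bound of Lemma 1 to each term of $A$ and $B$, and its lower bound to each term of $C$. ∎

Theorem 2 of Peng et al. has the same denominator. In its numerator, the constant term is $1-\rho-\rho(1+\rho)^2/d$ and the coefficient of the averaged sum is $1-\tau-2\rho$. Both are at most our $1-\rho$, so their theorem follows.

**Remark 1 (Exact interpolation).** Sections A.3 and A.4 use Assumptions 3 and 4 only through the conclusion of Lemma 2. By the second paragraph of its proof, that conclusion also holds, with all $\delta_a=0$, for any balanced network with $W=\Phi$. For such networks we obtain
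$$\alpha\ge\frac{\dim\theta}{2d\cdot\operatorname{erank}\big(\Sigma_\Phi^{2(1-1/L)}\big)},$$
which is the idealized bound in the main text of Peng et al.

**Remark 2 (Tightness).** In the setting of Remark 1, let $L\ge2$, let $S$ have $r$ ones and $d-r$ zeros on its diagonal, and put $u=r/d$. Then $k_{ab}$ equals $L$, $1$ or $0$ according as two, one or none of $s_a,s_b$ are nonzero. Lemma 3 gives
$$\alpha=\frac{Ld}{r}\cdot\frac{L^2(1+u)+1-u}{\big(2+(L-2)u\big)\big(L+1+(L-1)u\big)} .$$
The bound $Ld/(2r)$ of Theorem 1 thus has the correct order in $d/r$ at each fixed depth. The bound of Theorem 2 is the displayed expression with $1-u$ deleted from the numerator, so it loses a factor of at most $1+L^{-2}$.
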